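# A SHORT CONVERGENCE PROOF FOR THE ALTERNATED INERTIAL THREE-OPERATOR SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Matsushita's convergence theorem for the alternated inertial three-operator splitting algorithm. The setting is a real Hilbert space with two maximally monotone operators and one cocoercive operator whose sum has a zero. All six assertions are obtained under the original conditions on the stepsize, relaxation and inertial parameters. Earlier proofs identify the weak limit of the resolvent outputs through a closedness theorem for sums of operators, or through a maximally monotone operator on a product space. We replace this step by a single monotonicity inequality for one of the operators. The only external results used are Minty's theorem and the weak sequential compactness of closed balls.

2020 *Mathematics Subject Classification.* Primary 47H05; Secondary 47J25, 90C25.

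*Key words and phrases.* Three-operator splitting, alternated inertia, shadow sequence, Fejér monotonicity, weak convergence.

## 1. Introduction

Let $A$ and $B$ be maximally monotone operators on a real Hilbert space $\mathcal H$, and let $C$ be cocoercive. The algorithm of Davis and Yin [9] seeks a zero of $A+B+C$ by evaluating $C$ and the resolvents of $A$ and $B$ separately. Matsushita [11] combined it with alternated inertia [13, 10], in which an extrapolation is made at every second step. His main result [11, Theorem 3.5] assumes that a zero exists and that the parameters satisfy Assumption 3.3 below. It states, among other things, that the even iterates are Fejér monotone, that the iterates converge weakly, and that the two sequences of resolvent outputs converge weakly to a zero. The last two sequences are called *shadow sequences*.

The proof in [11] combines an inequality of Aragón-Artacho and Torregrosa-Belén [1], an averagedness theorem of Dao and Phan [8], an estimate over two consecutive steps, and a closedness theorem for sums of maximally monotone operators [4, Corollary 26.8]. A shorter route can be assembled from the literature. Iutzeler and Hendrickx [10, Section 3.3] pointed out that alternated inertia amounts to alternated relaxation, and after this change of variables the direct proof of [1, Theorem 3.3] applies. This is the simplest earlier argument known to us. It takes a weak cluster point in $\mathcal H^3$, constructs a block operator on that space, obtains its maximal monotonicity from a sum theorem, and uses the weak–strong closedness of its graph.

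These tools are brought in because resolvents need not be weakly continuous, so weak convergence of the iterates does not pass directly to the shadow sequences. For $C=0$ this difficulty was first overcome by Svaiter [15]. The later, simplified proofs [3, 16] also identify weak cluster points by a closedness principle involving both operators, such as that of [2]. The same method is used in recent work, for example [7, Proposition 3].

Our aim is to show that this step can be removed. The inequality that gives Fejér monotonicity contains a nonnegative term coming from the monotonicity of $B$, and this term tends to zero. Once it is retained, one further use of the monotonicity of $B$ gives weak convergence of the shadow sequences (Lemma 2.1). We do not need to bound these sequences or extract subsequences from them. No averaged operator, product-space operator, sum theorem or closedness theorem is invoked. The convergence theorem is Matsushita's and the basic inequality is essentially that of [1]. Our contribution is Lemma 2.1 and the resulting proof.

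Section 2 fixes notation and proves Lemma 2.1. Section 3 states the algorithm, proves the theorem and compares the proof with earlier ones. Section 4 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $I$ is the identity and $\mathbb N=\{1,2,\dots\}$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

An operator $M\colon\mathcal H\rightrightarrows\mathcal H$ with graph $\mathrm{gr}(M)$ is *monotone* if
$$\langle x-x',y-y'\rangle\ge0\qquad\text{for all }(x,y),(x',y')\in\mathrm{gr}(M).$$
It is *maximally monotone* if, in addition, it has no proper monotone extension. It is *uniformly monotone* if the lower bound $0$ can be replaced by $\phi(\|x-x'\|)$, where $\phi\colon[0,\infty)\to[0,\infty]$ is nondecreasing and vanishes only at $0$. For $\beta>0$, a mapping $C\colon\mathcal H\to\mathcal H$ is *$\beta$-cocoercive* if
$$\langle x-x',C(x)-C(x')\rangle\ge\beta\|C(x)-C(x')\|^2\qquad\text{for all }x,x'\in\mathcal H.$$
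A sequence $\{x_k\}$ is *Fejér monotone* with respect to a set $\Omega$ if $\|x_{k+1}-x\|\le\|x_k-x\|$ for all $x\in\Omega$ and $k\in\mathbb N$.

We use two classical facts.

- Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
- (Minty [12].) If $M$ is maximally monotone, then each $w\in\mathcal H$ has a unique decomposition $w=x+y$ with $(x,y)\in\mathrm{gr}(M)$.

The second fact defines the *resolvent* $J_M(w):=x$, so it is already needed to state the algorithm.

The following lemma will handle the shadow sequences.

**Lemma 2.1.** *Let $M$ be maximally monotone, and let $(v,b)$ and $(v_k,b_k)$, $k\in\mathbb N$, belong to $\mathrm{gr}(M)$. Suppose that*
$$\langle v_k-v,b_k-b\rangle\to0\qquad\text{and}\qquad v_k-b_k\rightharpoonup v-b.$$
*Then $v_k\rightharpoonup v$.*

*Proof.* After translating the graph, we may assume that $v=b=0$. Fix $h\in\mathcal H$ and $t>0$, and write $th=x+y$ with $(x,y)\in\mathrm{gr}(M)$. The inequality $\langle v_k-x,b_k-y\rangle\ge0$ rearranges to
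$$t\langle v_k,h\rangle\le\langle v_k,b_k\rangle+\langle x,v_k-b_k\rangle+\langle x,y\rangle .$$
The first two terms on the right tend to $0$, and $\langle x,y\rangle\le\frac14\|x+y\|^2=\frac14t^2\|h\|^2$. Hence $\limsup_k\langle v_k,h\rangle\le\frac14t\|h\|^2$. Letting $t\downarrow0$, and then replacing $h$ by $-h$, we obtain $\langle v_k,h\rangle\to0$. □

**Remark 2.2.** Testing monotonicity at a perturbed point and letting the perturbation shrink is the device known as Minty's trick. Hypotheses on the limit of a pairing are familiar from Brezis, Crandall and Pazy [6], where both components are assumed to converge weakly and the limit is shown to lie in the graph. In Lemma 2.1 the point of the graph is given, and weak convergence is the conclusion.

## 3. The algorithm and its convergence

We work in the setting of [11, Section 3].

**Problem 3.1.** Given maximally monotone operators $A,B\colon\mathcal H\rightrightarrows\mathcal H$ and a $\beta$-cocoercive mapping $C\colon\mathcal H\to\mathcal H$ with $\beta>0$, find a point of $(A+B+C)^{-1}(0)$.

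**Algorithm 3.2.** Choose $z_0,z_1\in\mathcal H$. For $k\in\mathbb N$, compute
$$\begin{cases}
w_k=\begin{cases}z_k&(k\text{ even}),\\ z_k+\alpha(z_k-z_{k-1})&(k\text{ odd}),\end{cases}\\
u_k=J_{\gamma A}(w_k),\\
v_k=J_{\gamma B}(2u_k-w_k-\gamma C(u_k)),\\
z_{k+1}=w_k+\lambda(v_k-u_k).
\end{cases}$$

Thus $z_{k+1}=T(w_k)$, where
$$T:=I-\lambda J_{\gamma A}+\lambda J_{\gamma B}\circ(2J_{\gamma A}-I-\gamma C\circ J_{\gamma A}).$$
This operator is denoted by $T_{A,B,C}$ in [11]. We write $\mathrm{Fix}(T)$ for its set of fixed points.

### 3.1. Convergence analysis

**Assumption 3.3.** The parameters satisfy

- (A1) $0<\gamma<4\beta$;
- (A2) $0<\lambda<2-\gamma/(2\beta)$;
- (A3) $0\le\alpha<(2-\gamma/(2\beta)-\lambda)/\lambda$.

Put $\mu:=\beta/\gamma$ and $\kappa:=1-1/(4\mu)$. Then $\gamma C$ is $\mu$-cocoercive, and Assumption 3.3 gives
$$0<\lambda\le(1+\alpha)\lambda<2\kappa. \tag{3.1}$$

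With each $w\in\mathcal H$ we associate the vectors
$$\begin{aligned}
u&:=J_{\gamma A}(w),& c&:=\gamma C(u),& v&:=J_{\gamma B}(2u-w-c),\\
a&:=w-u,& b&:=2u-w-c-v,& r&:=u-v.
\end{aligned}$$
These definitions give
$$a\in\gamma A(u),\qquad b\in\gamma B(v),\qquad r=u-v=a+b+c,\qquad T(w)=w-\lambda r. \tag{3.2}$$
The vectors associated with $w_k$ carry the subscript $k$, in agreement with Algorithm 3.2. Those associated with a point $\hat w$ carry a hat.

The next inequality comes from the computation in [1, Lemma 3.2 and proof of Theorem 3.3], with the nonnegative terms kept.

**Lemma 3.4.** *Suppose that* (A1) *holds. Let $w,\hat w\in\mathcal H$, and write $\Delta w:=w-\hat w$, $\Delta u:=u-\hat u$, and so on. Then*
$$\langle\Delta u,\Delta a\rangle+\langle\Delta v,\Delta b\rangle+\mu\Big\|\Delta c-\frac{\Delta r}{2\mu}\Big\|^2+\kappa\|\Delta r\|^2\le\langle\Delta w,\Delta r\rangle, \tag{3.3}$$
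*and all four terms on the left are nonnegative.*

*Proof.* Since $w=r+v+a$, the two expressions for $r$ in (3.2) give
$$\begin{aligned}
\langle\Delta w,\Delta r\rangle
&=\|\Delta r\|^2+\langle\Delta v,\Delta a+\Delta b+\Delta c\rangle+\langle\Delta a,\Delta u-\Delta v\rangle\\
&=\|\Delta r\|^2+\langle\Delta u,\Delta a\rangle+\langle\Delta v,\Delta b\rangle+\langle\Delta v,\Delta c\rangle .
\end{aligned}$$
By cocoercivity and $\Delta v=\Delta u-\Delta r$,
$$\langle\Delta v,\Delta c\rangle\ge\mu\|\Delta c\|^2-\langle\Delta r,\Delta c\rangle=\mu\Big\|\Delta c-\frac{\Delta r}{2\mu}\Big\|^2-\frac{\|\Delta r\|^2}{4\mu}.$$
This proves (3.3). The terms are nonnegative because $A$ and $B$ are monotone and $\mu,\kappa>0$. □

**Theorem 3.5** (Matsushita [11, Theorem 3.5]). *In Problem 3.1, suppose that $(A+B+C)^{-1}(0)\neq\emptyset$. Under Assumption 3.3, the sequences of Algorithm 3.2 have the following properties.*

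(i) *$\{z_{2k}\}_{k\in\mathbb N}$ is Fejér monotone with respect to $\mathrm{Fix}(T)$.*

(ii) *$z_k\rightharpoonup\bar z$ for some $\bar z\in\mathrm{Fix}(T)$.*

(iii) *$C(u_k)\to C(J_{\gamma A}(\bar z))$.*

(iv) *$u_k\rightharpoonup J_{\gamma A}(\bar z)\in(A+B+C)^{-1}(0)$.*

(v) *$v_k\rightharpoonup J_{\gamma B}\big(2J_{\gamma A}(\bar z)-\bar z-\gamma C(J_{\gamma A}(\bar z))\big)\in(A+B+C)^{-1}(0)$.*

(vi) *If $A$ or $B$ is uniformly monotone, then $A+B+C$ has exactly one zero, and $\{u_k\}$ and $\{v_k\}$ converge strongly to it.*

*Proof.* By (3.2), $\hat w\in\mathrm{Fix}(T)$ if and only if $\hat r=0$. In that case $\hat u=\hat v$ and $\hat a+\hat b+\hat c=0$, so $\hat u$ is a zero of $A+B+C$. Conversely, let $p$ be a zero, and choose $q\in\gamma A(p)$ with $-q-\gamma C(p)\in\gamma B(p)$. For $\hat w:=p+q$ we get $\hat u=p$ and $\hat v=J_{\gamma B}(p-q-\gamma C(p))=p$. Hence
$$(A+B+C)^{-1}(0)=\{\hat u:\hat w\in\mathrm{Fix}(T)\}, \tag{3.4}$$
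and in particular $\mathrm{Fix}(T)\ne\emptyset$.

(i) For odd $k$ we have $w_{k+1}=z_{k+1}=w_k-\lambda r_k$. For even $k$ we have $z_k=w_k$, so $w_{k+1}=z_{k+1}+\alpha(z_{k+1}-w_k)=w_k-(1+\alpha)\lambda r_k$. In both cases
$$w_{k+1}=w_k-\lambda_kr_k\qquad\text{with }\lambda_k\in\{\lambda,(1+\alpha)\lambda\}.$$
Let $\hat w\in\mathrm{Fix}(T)$. By (3.3), $\langle w_k-\hat w,r_k\rangle\ge\kappa\|r_k\|^2$. Expanding the square therefore gives
$$\|w_{k+1}-\hat w\|^2\le\|w_k-\hat w\|^2-\lambda_k(2\kappa-\lambda_k)\|r_k\|^2. \tag{3.5}$$
By (3.1), $\{w_k\}$ is Fejér monotone with respect to $\mathrm{Fix}(T)$. So is its subsequence $\{w_{2k}\}=\{z_{2k}\}$.

(ii) The coefficient $\lambda_k(2\kappa-\lambda_k)$ takes at most two values, both positive. Thus (3.5) shows that $\{w_k\}$ is bounded and that $r_k\to0$. If $w_{k_j}\rightharpoonup\hat w$, then (3.3) gives
$$\kappa\|r_{k_j}-\hat r\|^2\le\langle w_{k_j}-\hat w,r_{k_j}-\hat r\rangle\to0,$$
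so $\hat r=0$. Hence every weak cluster point of $\{w_k\}$ lies in $\mathrm{Fix}(T)$.

We finish with Opial's argument [14]. If $s$ and $s'$ are weak cluster points, then $\|w_k-s\|^2-\|w_k-s'\|^2$ converges by (3.5), and so $\langle w_k,s-s'\rangle$ converges. Its limit equals both $\langle s,s-s'\rangle$ and $\langle s',s-s'\rangle$, whence $s=s'$. Therefore $w_k\rightharpoonup\bar z$ for some $\bar z\in\mathrm{Fix}(T)$, and $z_{k+1}=w_k-\lambda r_k\rightharpoonup\bar z$.

(iii) Apply (3.3) to $w_k$ and any $\hat w\in\mathrm{Fix}(T)$. The right-hand side $\langle w_k-\hat w,r_k\rangle$ tends to $0$, and hence so does each term on the left. Since $r_k\to0$, we obtain
$$\langle u_k-\hat u,a_k-\hat a\rangle\to0,\qquad\langle v_k-\hat v,b_k-\hat b\rangle\to0,\qquad c_k\to\hat c. \tag{3.6}$$
For $\hat w=\bar z$, the last limit is (iii).

(iv) and (v) Take $\hat w=\bar z$. By the definition of $b_k$ and the limits already proved,
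$$v_k-b_k=w_k+c_k-2r_k\rightharpoonup\hat w+\hat c=\hat v-\hat b.$$
This and the second limit in (3.6) are the hypotheses of Lemma 2.1 for $M=\gamma B$. Hence $v_k\rightharpoonup\hat v$ and $u_k=v_k+r_k\rightharpoonup\hat v=\hat u$. The points $\hat u$ and $\hat v$ are the limits named in (iv) and (v), and their common value is a zero by (3.4).

(vi) Let $p$ be any zero of $A+B+C$. By (3.4), $p=\hat u=\hat v$ for some $\hat w\in\mathrm{Fix}(T)$. If $A$ is uniformly monotone with modulus $\phi$, the first limit in (3.6) gives $\phi(\|u_k-p\|)\to0$. As $\phi$ is nondecreasing and positive on $(0,\infty)$, it follows that $u_k\to p$. If $B$ is uniformly monotone, the second limit gives $v_k\to p$ in the same way. Since $u_k-v_k\to0$, both sequences converge strongly to $p$ in either case. The zero $p$ was arbitrary, so it is unique. □

**Remark 3.6.** The table lists what each proof uses at each stage. In the middle column we omit the part of [1] that is needed only for the more general relaxation sequences treated there.

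| Stage | Proof in [11] | Proof from [10] and [1] | Proof above |
|---|---|---|---|
| Fejér monotonicity | Averagedness theorem of [8] and a two-step estimate | One-step estimate | The same one-step estimate |
| Cluster points of $\{w_k\}$ are fixed points | Convergence theory of nonexpansive mappings | Block operator on $\mathcal H^3$, sum theorem and closedness of its graph | Inequality (3.3) again |
| Weak convergence of $\{u_k\}$ and $\{v_k\}$ | Boundedness, subsequences and [4, Corollary 26.8] | Boundedness, subsequences in $\mathcal H^3$ and the same block operator | One monotonicity inequality for $B$ |

For $C=0$, identities related to (3.3) were also used by Bauschke and Moursi [5] in their study of the shadow sequence.

**Remark 3.7.** It matters that Lemma 2.1 is applied to $B$. For $A$, part (ii) gives weak convergence of the sum $u_k+a_k=w_k$, and the lemma is false with a sum in place of the difference. To see this, let $\{e_k\}_{k\ge0}$ be orthonormal, and put $x_k:=e_k+e_0$ and $y_k:=e_k-e_0$ for $k\in\mathbb N$. The pairs $(x_k,y_k)$ and $(0,0)$ form a monotone set, which lies in the graph of a maximally monotone operator. We have $\langle x_k,y_k\rangle=0$ and $x_k+y_k\rightharpoonup0$, but $x_k\rightharpoonup e_0\neq0$. The reflection $2u_k-w_k$ in the algorithm is what turns the sum for $A$ into a difference for $B$.

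## 4. Conclusions

We have proved all assertions of [11, Theorem 3.5] under their original hypotheses. Inequality (3.3) yields Fejér monotonicity, weak convergence of the iterates and the strong convergence statements. Lemma 2.1 then gives weak convergence of the shadow sequences directly. Taking $\alpha=0$, the argument covers the Davis–Yin algorithm with constant parameters satisfying (A1) and (A2). Taking also $C=0$ and $\lambda=1$, it gives a short proof of Svaiter's theorem for the exact Douglas–Rachford algorithm: if $A+B$ has a zero, the shadow sequence converges weakly to one.
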